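\documentclass[pre,onecolumn,notitlepage]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\gras}[1]{\boldsymbol{#1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Maximal height of $N$ vicious walkers and the time at which it is reached: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the formulas of Rambeau and Schehr for the joint density of the maximal height $M$ of $N$ non-intersecting Brownian bridges or excursions and of the time $\tau_M$ at which it is reached. The proof holds for every $N$ and includes the normalization constants. It rests on one observation: exchanging two paths after they meet changes neither $M$ nor $\tau_M$. The law of $(M,\tau_M)$ is therefore a signed sum of the corresponding laws for \emph{independent} paths, and this sum is a bordered determinant. The argument also covers arbitrary strictly ordered end-points. For paths started at the origin with free end-points (``stars''), it gives the density as an $N$-fold integral, which reduces to the known closed formula when $N=2$.
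\end{abstract}

\maketitle

\section{Introduction and Motivations}

Few strongly correlated systems have extreme value statistics that can be computed exactly. One of them is the model of Brownian paths conditioned to avoid each other, or vicious walkers~\cite{deGennes,Fisher}. When the number of paths is large, the top path describes a curved interface in the Kardar-Parisi-Zhang class, and the position of its maximum corresponds to the free end of an optimal directed polymer~\cite{PS,Johansson}.

Let $x_1(t)<\dots<x_N(t)$ be $N$ such paths on the unit time interval, all started at the origin. They are \emph{bridges} (``watermelons'') if they return to the origin at time $1$, \emph{excursions} (``watermelons with a wall'') if in addition they stay positive, and \emph{stars} if their end-points are free. Precise definitions are recalled in Secs.~\ref{sec:merge} and~\ref{sec:stars}. We are interested in the pair
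\begin{equation}
M=\max_{0\le t\le 1}x_N(t),\qquad x_N(\tau_M)=M .
\end{equation}

The law of $M$ alone was obtained in Refs.~\cite{SMCR,KIK,Feierl}; see Ref.~\cite{Rahman} for recent developments. The joint density of $(M,\tau_M)$ was found by Rambeau and Schehr~\cite{RSletter,RS}, for bridges and excursions with any $N$ and for stars with $N=2$. They expand the propagator of $N$ fermions in Slater determinants, place the top path at a distance $\eta$ below a wall at $M$, and let $\eta\to0$. This prescription gives the density up to a constant. The constant is then fixed by a Laplace transform comparison with the law of $M$, which for bridges uses an identity left as a conjecture in Ref.~\cite{RS} for $N>5$.

The large $N$ limit was later determined in Refs.~\cite{MQR,Schehr}. For finite $N$, Nguyen and Remenik~\cite{NR} gave a rigorous derivation of the joint density, written in a basis of Hermite functions, for bridges, excursions and reflected bridges. They start from the extended correlation kernel of the paths and convert it into a path-integral kernel~\cite{BCR}. This gives a Fredholm determinant for the probability that the top path stays below a curve, from which the density is extracted as in Ref.~\cite{MQR}.

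Here we show that the problem reduces directly to one path. The exchange of paths that proves the Karlin-McGregor formula~\cite{KM} does not alter the upper envelope of the configuration, so it preserves $(M,\tau_M)$. One may thus compute with independent paths, for which one path realizes the maximum and the others only have to stay below it. No cutoff $\eta$, $N$-particle eigenfunction, correlation kernel or Fredholm determinant is needed, and the constants come out with the formula.

The ingredients are classical. The exchange of paths is due to Karlin and McGregor~\cite{KM}, and its compatibility with multiplicative functionals is used for instance in Ref.~\cite{BCR}. The one-path density is a special case of results on linear diffusions~\cite{CFS,PY} (see also Ref.~\cite{MRKY}). The formula for independent paths appears in the study of random convex hulls~\cite{MCR}. Merging the end-points inside a determinant is the usual route to the law of $M$~\cite{SMCR,KIK}. Our contribution is to apply the exchange to the pair $(M,\tau_M)$ itself, which we have not seen done before. We reprove the one-path formula and the exchange identity, so that the proof uses only the method of images and the strong Markov property.

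In Sec.~\ref{sec:one} we treat one path. In Sec.~\ref{sec:N} we pass to $N$ paths with distinct end-points (Theorem~\ref{th:distinct}), merge the end-points (Theorem~\ref{th:origin}), and write the result explicitly for bridges, excursions and stars (Theorems~\ref{th:B}--\ref{th:S}). We conclude in Sec.~\ref{sec:concl}. The appendices derive the other forms of the joint density given in Ref.~\cite{RS}.

\section{Distribution of the position of the maximum for one Brownian path}
\label{sec:one}

\subsection{Propagators}

We treat the two geometries together, setting $\ell=-\infty$ without a wall and $\ell=0$ with a wall. Let $g_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$. For $a,b>\ell$, let $W^T_{a,b}$ be the law of the Brownian bridge from $a$ to $b$ in time $T$, multiplied by $g_T(b-a)$ and restricted to the paths that stay above $\ell$. We call this measure the \emph{weight}. By the method of images~\cite{Feller}, the paths that stay below a level $m>\max(a,b)$ have weight $p^m_T(a,b)$, where
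\begin{align}
p^m_t(a,b)&=g_t(b-a)-g_t(2m-a-b) &&(\ell=-\infty), \label{pB}\\
p^m_t(a,b)&=\sum_{n\in\mathbb Z}\big[g_t(b-a+2nm)-g_t(b+a+2nm)\big]
=\frac2m\sum_{n\ge1}e^{-\frac{\pi^2n^2t}{2m^2}}\sin\frac{n\pi a}{m}\sin\frac{n\pi b}{m} &&(\ell=0). \label{pE}
\end{align}
The total weight $p^\infty_T(a,b)$ is $g_T(b-a)$ in the first case and $g_T(b-a)-g_T(b+a)$ in the second.

These expressions are smooth in all their variables for $t>0$ and $m>\ell$, and they are entire and symmetric in $(a,b)$. They solve $\partial_tp=\frac12\partial_b^2p$ and vanish at $b=m$. With a wall, they are odd in $a$ and in $b$. We also need the flux through the level $m$,
\begin{equation}\label{h}
h^m_t(a)=-\tfrac12\,\partial_y\,p^m_t(a,y)\big|_{y=m}.
\end{equation}

\subsection{Joint distribution of the maximum and its time}

Let $M$ be the maximum of a path with weight $W^T_{a,b}$. Since $p^m_T(a,b)$ is smooth in $m$ and vanishes at $m=\max(a,b)$, the variable $M$ has density $\partial_mp^m_T(a,b)$ on $m>\max(a,b)$ and has no atom. In particular, the maximum is not reached at time $0$ or $T$.

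Given the position at a time $t$, the maxima on $[0,t]$ and on $[t,T]$ are independent and have no atom, so they differ almost surely. Applying this to all rational $t$ shows that the time $\tau_M$ of the maximum is almost surely unique.

Fix $m>\max(a,b)$. The event $\{M\in\rmd m,\ \tau_M<t\}$ says that the maximum on $[0,t]$ lies in $\rmd m$ and that the path then stays below $m$. By the Markov property its weight is $G(t)\,\rmd m$, where
\begin{equation}
G(t)=\int_\ell^m f(t,y)\,k(t,y)\,\rmd y,\qquad f(t,y)=\partial_mp^m_t(a,y),\qquad k(t,y)=p^m_{T-t}(y,b).
\end{equation}
We have $\partial_tf=\frac12\partial_y^2f$ and $\partial_tk=-\frac12\partial_y^2k$. Hence, for $0<t<T$,
\begin{equation}
G'(t)=\tfrac12\Big[k\,\partial_yf-f\,\partial_yk\Big]_{y=\ell}^{y=m}.
\end{equation}
The lower end contributes nothing: $f$ and $k$ vanish at $y=0$ when there is a wall, and otherwise they and their derivatives have Gaussian decay. At $y=m$ we have $k=0$ and $\partial_yk=-2h^m_{T-t}(b)$. Differentiating the identity $p^m_t(a,m)=0$ with respect to $m$ gives $f(t,m)=2h^m_t(a)$. Therefore
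\begin{equation}\label{one}
W^T_{a,b}\big(M\in\rmd m,\ \tau_M\in\rmd t\big)=2\,h^m_t(a)\,h^m_{T-t}(b)\,\rmd m\,\rmd t,
\qquad m>\max(a,b),\quad 0<t<T .
\end{equation}

\section{Distribution of the position of the maximum for $N$ vicious Brownian paths}
\label{sec:N}

\subsection{Exchange of paths: treating the vicious walkers as independent}

Let $\ell<a_1<\dots<a_N$ and $\ell<b_1<\dots<b_N$. For a permutation $\sigma$, let
\[
\gras W_\sigma=\bigotimes_{k=1}^N W^T_{a_k,b_{\sigma(k)}}
\]
be the weight of $N$ independent paths. For any $N$ paths, ordered or not, define $M$ as the maximum of the envelope $t\mapsto\max_kx_k(t)$ and $\tau_M$ as the first time it is reached. We claim that, for every Borel set $A\subset\mathbb R^2$,
\begin{equation}\label{swap}
\gras W_{\rm id}\big(\text{no two paths meet},\ (M,\tau_M)\in A\big)
=\sum_\sigma\sgn(\sigma)\,\gras W_\sigma\big((M,\tau_M)\in A\big).
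\end{equation}

Paths that never meet keep their order, so they occur only for $\sigma={\rm id}$. It remains to cancel the other configurations. For these, let $\theta<T$ be the first meeting time. Let $E_{ij}$ be the event that $i<j$ is the first pair, in lexicographic order, with $x_i(\theta)=x_j(\theta)$.

By the strong Markov property of bridges~\cite{FPY}, the weight $\gras W_\sigma$ on $\{\theta<T\}$ is obtained as follows. One runs $N$ independent Brownian motions from $\gras a$, killed at $\ell$, up to time $\theta$, and then continues with the weight $\bigotimes_kW^{T-\theta}_{x_k(\theta),b_{\sigma(k)}}$. On $E_{ij}$, paths $i$ and $j$ restart from the same point. Exchanging them after time $\theta$ therefore maps the restriction of $\gras W_\sigma$ to $E_{ij}$ onto the restriction of $\gras W_{\sigma\circ(ij)}$ to $E_{ij}$. The exchange leaves the set $\{x_1(t),\dots,x_N(t)\}$ unchanged at every time $t$, so \emph{it preserves $(M,\tau_M)$}. Since $\sigma$ and $\sigma\circ(ij)$ have opposite signs, their contributions on $E_{ij}$ cancel. This proves Eq.~(\ref{swap}).

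\subsection{Joint distribution for distinct end-points}

Under $\gras W_\sigma$ the maxima of the $N$ paths are independent and have no atom. Hence exactly one path, say path $i$, reaches $M$. It does so at a unique time, and the other paths stay below $M$. By Eq.~(\ref{one}), the density of $(M,\tau_M)$ under $\gras W_\sigma$ is
\begin{equation}\label{indep}
2\sum_{i=1}^N h^m_t(a_i)\,h^m_{T-t}(b_{\sigma(i)})\prod_{k\ne i}p^m_T(a_k,b_{\sigma(k)}),
\qquad m>\max(a_N,b_N).
\end{equation}
We insert this in Eq.~(\ref{swap}) and group the terms according to $j=\sigma(i)$. The signed sum of the products is then the $(i,j)$ cofactor of the matrix $\big(p^m_T(a_i,b_j)\big)$. For an $N\times N$ matrix $K$ with cofactors $C_{ij}$, and two column vectors $v$ and $w$, write
\begin{equation}\label{bracket}
[K;v,w]=\sum_{i,j=1}^Nv_i\,C_{ij}\,w_j=-\det\begin{pmatrix}K&v\\ {}^tw&0\end{pmatrix}.
\end{equation}
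If $K$ is invertible, this equals $\det K\;{}^tw\,K^{-1}v$. Finally, Eq.~(\ref{swap}) with $A=\mathbb R^2$ shows that the total weight of the non-intersecting paths, which is positive, equals $\det\big(p^\infty_T(a_i,b_j)\big)$. We have proved the following.

\begin{theorem}\label{th:distinct}
Let $\ell<a_1<\dots<a_N$ and $\ell<b_1<\dots<b_N$. Consider $N$ independent Brownian bridges from $\gras a$ to $\gras b$ in time $T$, conditioned to stay above $\ell$ and not to meet. Almost surely, $M>\max(a_N,b_N)$ and the maximum is reached at a unique time $\tau_M\in(0,T)$. On this range $(M,\tau_M)$ has density
\begin{equation}\label{master}
P^T(m,t|\gras a,\gras b)=
\frac{2\,\big[\big(p^m_T(a_i,b_j)\big);\ \big(h^m_t(a_i)\big),\ \big(h^m_{T-t}(b_j)\big)\big]}{\det\big(p^\infty_T(a_i,b_j)\big)} .
\end{equation}
\end{theorem}

\subsection{Merging the end-points}
\label{sec:merge}

We now let $\gras a,\gras b\to0$ and $T\to1$ in Eq.~(\ref{master}). Set $\nu_i=i-1$ without a wall and $\nu_i=2i-1$ with a wall, and define
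\begin{equation}\label{Ku}
K^m_{ij}=\partial_a^{\nu_i}\partial_b^{\nu_j}p^m_1(a,b)\big|_{a=b=0},\qquad
u^m_i(t)=\partial_a^{\nu_i}h^m_t(a)\big|_{a=0}.
\end{equation}

Without a wall, replace row $i\le N$ of both determinants in Eq.~(\ref{master}) by its divided difference over $a_1,\dots,a_i$, and column $j\le N$ by its divided difference over $b_1,\dots,b_j$. With a wall, first divide row $i$ by $a_i$ and column $j$ by $b_j$. By oddness the entries become entire functions of $a_i^2$ and $b_j^2$, and we take divided differences in these variables.

These operations multiply the numerator and the denominator by the same factor. The new entries converge to the derivatives~(\ref{Ku}), up to a factor $1/\nu_i!$ in row $i$ and $1/\nu_j!$ in column $j$, and these factors also cancel. Hence
\begin{equation}\label{limit}
P^T(m,t|\gras a,\gras b)\longrightarrow
P_N(m,t)=\frac{2\,[K^m;\,u^m(t),\,u^m(1-t)]}{\det K^\infty},
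\end{equation}
provided $\det K^\infty\neq0$. The convergence is locally uniform in $(m,t)\in(0,\infty)\times(0,1)$, because all the derivatives involved are continuous in $(a,b,m,t,T)$.

To compute $\det K^\infty$, write $p^\infty_1(a,b)=(2\pi)^{-1/2}e^{-a^2/2}e^{-b^2/2}\chi(ab)$, with $\chi=\exp$ without a wall and $\chi=2\sinh$ with a wall. The two Gaussian factors act on the rows and columns of $K^\infty$ by triangular matrices with unit diagonal. The function $\chi(ab)$ gives a diagonal matrix with entries $\nu_i!\,\chi^{(\nu_i)}(0)$. Thus
\begin{equation}\label{Kinf}
\det K^\infty=(2\pi)^{-N/2}\prod_{j=0}^{N-1}j!\quad(\ell=-\infty),\qquad
\det K^\infty=(2/\pi)^{N/2}\prod_{j=1}^{N}(2j-1)!\quad(\ell=0).
\end{equation}

In Ref.~\cite{RS} the density for paths started at the origin is defined as the limit~(\ref{limit}), along equally spaced end-points. We now check that it is also the density for the limiting process itself. The vicious bridges and excursions~\cite{KT,TW} are continuous processes with $\gras x(0)=\gras x(1)=0$, strictly ordered and above $\ell$ for $0<t<1$. They have the following defining property: for $0<\delta<1/2$, given $\gras x(\delta)=\gras a$ and $\gras x(1-\delta)=\gras b$, the paths on $[\delta,1-\delta]$ are those of Theorem~\ref{th:distinct} with $T=1-2\delta$. We use nothing else about them.

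First, $M>0$ almost surely. This is clear with a wall. Without a wall, the conditioning involves only the differences $x_i-x_j$, so it does not affect the Brownian bridge $N^{-1/2}\sum_ix_i$. Letting $\delta\to0$, this sum is a Brownian bridge from $0$ to $0$ on $[0,1]$, and so it takes positive values.

Let $(M_\delta,\tau_\delta)$ be the maximum on $[\delta,1-\delta]$ and its time, with $\delta=1/n$. Since $M>0$ and the paths are continuous, every time at which $M$ is reached lies in $(\delta,1-\delta)$ once $\delta$ is small. Hence $\tau_M$ is unique, and $(M_\delta,\tau_\delta)=(M,\tau_M)$ for all small $\delta$. Let $F$ be continuous with compact support in $(0,\infty)\times(0,1)$. As $\gras x(\delta)$ and $\gras x(1-\delta)$ tend to $0$, Eq.~(\ref{limit}) gives, almost surely,
\begin{equation}\label{cond}
\mathbb E\big[F(M_\delta,\tau_\delta)\,\big|\,\gras x(\delta),\gras x(1-\delta)\big]
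\longrightarrow\iint F(m,t)\,P_N(m,t)\,\rmd m\,\rmd t .
\end{equation}
The left side is bounded by $\sup|F|$. Taking expectations yields $\mathbb E\,F(M,\tau_M)=\iint FP_N$, which proves the following.

\begin{theorem}\label{th:origin}
For any number $N\ge1$ of vicious bridges or excursions, the maximum is almost surely reached at a unique time, and $(M,\tau_M)$ has the density $P_N(m,t)$ of Eq.~(\ref{limit}) on $(0,\infty)\times(0,1)$.
\end{theorem}

It only remains to evaluate the derivatives~(\ref{Ku}). We use the Hermite polynomials $H_n$, through
\begin{equation}\label{hermite}
g_t^{(n)}(x)=(-1)^n(2t)^{-n/2}H_n\big(x/\sqrt{2t}\big)\,g_t(x).
\end{equation}

\subsection{The case of $N$ bridges}

By Eq.~(\ref{pB}), $h^m_t(a)=-g_t'(m-a)$. Using Eq.~(\ref{hermite}), and $H_n(0)=0$ for odd $n$, we find
\begin{equation}\label{KuB}
K^m_{ij}=\frac{2^{-(i+j-2)/2}}{\sqrt{2\pi}}\,D^B_{ij},\qquad
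u^m_i(t)=\frac{2^{-(i-1)/2}}{\sqrt{4\pi}}\,U^B_i(t),
\end{equation}
where
\begin{equation}
D^B_{ij}=(-1)^{i-1}H_{i+j-2}(0)-e^{-2m^2}H_{i+j-2}(\sqrt2\,m),\qquad
U^B_i(t)=t^{-\frac{i+1}2}H_i\Big(\frac m{\sqrt{2t}}\Big)e^{-\frac{m^2}{2t}} .
\end{equation}
Taking the prefactors out of the bracket in Eq.~(\ref{limit}) produces the factor $(2\pi)^{-(N-1)/2}(4\pi)^{-1}2^{-N(N-1)/2}$. With Eq.~(\ref{Kinf}), this gives the first formula of Rambeau and Schehr.

\begin{theorem}\label{th:B}
For $N\ge1$ vicious bridges, $m>0$ and $0<t<1$,
\begin{equation}\label{B}
P_{N,B}(m,t)=\frac{-1}{\sqrt{2\pi}\,\prod_{j=1}^{N-1}2^jj!}\,
\det\begin{pmatrix}D^B&U^B(t)\\ {}^tU^B(1-t)&0\end{pmatrix}.
\end{equation}
\end{theorem}

\subsection{The case of $N$ excursions}

We use the first series in Eq.~(\ref{pE}) for $K^m$. The second one gives
\begin{equation}\label{hE}
h^m_t(a)=-\frac{\pi}{m^2}\sum_{n\ge1}(-1)^n\,n\,e^{-\frac{\pi^2n^2t}{2m^2}}\sin\frac{n\pi a}{m}.
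\end{equation}
Differentiating term by term, we find
\begin{equation}
K^m_{ij}=-\frac{4}{\sqrt{2\pi}}\,2^{-i-j}D^E_{ij},\qquad u^m_i(t)=2^{-i}\,U^E_i(t),
\end{equation}
where
\begin{equation}
D^E_{ij}=\sum_{n\in\mathbb Z}H_{2(i+j-1)}(\sqrt2\,mn)\,e^{-2m^2n^2},\qquad
U^E_i(t)=\frac1m\Big(-\frac{2\pi^2}{m^2}\Big)^i\sum_{n\ge1}(-1)^nn^{2i}e^{-\frac{\pi^2n^2t}{2m^2}} .
\end{equation}
The factor coming out of the bracket is now $(-4/\sqrt{2\pi})^{N-1}2^{-N(N+1)}$, and Eq.~(\ref{Kinf}) gives their second formula.

\begin{theorem}\label{th:E}
For $N\ge1$ vicious excursions, $m>0$ and $0<t<1$,
\begin{equation}\label{E}
P_{N,E}(m,t)=\frac{(-1)^N\sqrt{\pi/2}}{2^{N^2}\prod_{j=1}^N(2j-1)!}\,
\det\begin{pmatrix}D^E&U^E(t)\\ {}^tU^E(1-t)&0\end{pmatrix}.
\end{equation}
\end{theorem}

The constant agrees with that of Ref.~\cite{RS}, by the identity $j!\,\Gamma(j+\frac32)=2^{-2j-1}\sqrt\pi\,(2j+1)!$. The matrices $D^B$ and $D^E$ are invertible (Appendix~\ref{app:spectral}). By Eq.~(\ref{bracket}), each of the two bordered determinants can therefore also be written as $-\det D\;{}^tU(1-t)\,D^{-1}U(t)$.

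\subsection{Free end-points: the case of stars}
\label{sec:stars}

The star configuration is a continuous process with $\gras x(0)=0$, strictly ordered for $t>0$. Given $\gras x(\delta)=\gras a$, its paths on $[\delta,1]$ are $N$ independent Brownian motions from $\gras a$, conditioned not to meet up to time $1$. Here $\ell=-\infty$.

For such conditioned motions, the density of $(M,\tau_M)$ is obtained by integrating the numerator of Eq.~(\ref{master}) over $b_1<\dots<b_N<m$ and the denominator over $b_1<\dots<b_N$. We take divided differences in the rows only. By the mean value theorem, the entries of column $j$ are then $O(e^{-cb_j^2})$ for some $c>0$, locally uniformly in the other variables. So the limit $\gras a\to0$, $T\to1$ may be taken under the integrals, locally uniformly in $(m,t)$.

The function $\partial_a^ng_1(b-a)|_{a=0}$ is $g_1(b)$ times a monic polynomial of degree $n$ in $b$. The denominator therefore becomes
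\begin{equation}
Z_N=\int_{b_1<\dots<b_N}\ \prod_{i<j}(b_j-b_i)\prod_{j}g_1(b_j)\,\rmd\gras b>0 .
\end{equation}
The argument leading to Eq.~(\ref{cond}) applies on $[\delta,1]$, with $N^{-1/2}\sum_ix_i$ now a Brownian motion. We obtain the following.

\begin{theorem}\label{th:S}
For a star of $N\ge1$ paths, $(M,\tau_M)$ has the density
\begin{equation}\label{S}
P_{N,S}(m,t)=\frac2{Z_N}\int_{b_1<\dots<b_N<m}
\Big[\big(\partial_a^{i-1}p^m_1(a,b_j)|_{a=0}\big);\ u^m(t),\ \big(h^m_{1-t}(b_j)\big)\Big]\,\rmd\gras b
\end{equation}
on $(0,\infty)\times(0,1)$, where $p^m$ is given by Eq.~(\ref{pB}), $h^m$ by Eq.~(\ref{h}) and $u^m$ by Eq.~(\ref{KuB}).
\end{theorem}

For $N=2$ the integral is evaluated in Appendix~\ref{app:two}.

\section{Conclusion}
\label{sec:concl}

We have proved the joint densities of Ref.~\cite{RS}, with their constants, in three steps: an integration by parts for one path, an exchange of paths, and a Taylor expansion at the origin. The proof also explains the shape of the result. The border of the determinant is the path that reaches the maximum, and it splits into a row and a column because the one-path density~(\ref{one}) is a product. The cofactors are the $N-1$ paths that stay below it. We have not addressed the small-$\tau_M$ asymptotics of the marginal law discussed in Ref.~\cite{RS}, nor the large $N$ limit~\cite{MQR,Schehr,NR}.

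\appendix

\section{Integral and series representations}
\label{app:spectral}

Reference~\cite{RS} also writes the densities as a multiple integral and a multiple sum. Both follow from Eq.~(\ref{limit}) and the Cauchy-Binet identity
\[
\int\det\big(f_i(q_j)\big)\det\big(\tilde f_i(q_j)\big)\prod_{j=1}^n\rmd\mu(q_j)=n!\,\det\Big(\int f_i\tilde f_j\,\rmd\mu\Big),
\]
valid for $f_1,\dots,f_n,\tilde f_1,\dots,\tilde f_n\in L^2(\mu)$. Let $\phi=(\phi_1,\dots,\phi_N)$ be a column of real functions and let $\Gamma_{ij}=\int\phi_i\phi_j\,\rmd\mu$. Then
\begin{equation}\label{CB}
[\Gamma;v,w]=\frac1{(N-1)!}\int\det\big(\phi(q_1),\dots,\phi(q_{N-1}),v\big)\,\det\big(\phi(q_1),\dots,\phi(q_{N-1}),w\big)\prod_{k=1}^{N-1}\rmd\mu(q_k).
\end{equation}
To see this, expand both determinants along their last column and apply the identity to each pair of minors.

\subsection{Bridges}

Equation~(\ref{pB}) can be written as $p^m_t(a,b)=\frac2\pi\int_0^\infty e^{-t\kappa^2/2}\sin\kappa(m-a)\,\sin\kappa(m-b)\,\rmd\kappa$. With $q=\kappa m$ and $\phi_j(q)=q^{j-1}\cos(q-j\pi/2)$, this gives
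\begin{equation}
K^m_{ij}=\frac{2}{\pi}\,m^{1-i-j}\int_0^\infty\phi_i(q)\phi_j(q)\,e^{-\frac{q^2}{2m^2}}\rmd q,\qquad
u^m_j(t)=\frac{m^{-1-j}}{\pi}\int_0^\infty q\,\phi_j(q)\,e^{-\frac{tq^2}{2m^2}}\rmd q .
\end{equation}
Thus $K^m$ is the Gram matrix of linearly independent functions, and $D^B$ is invertible. Set
\[
\Upsilon(t)=\int_0^\infty q_N\,e^{-\frac{tq_N^2}{2m^2}}\det_{1\le i,j\le N}\phi_j(q_i)\;\rmd q_N .
\]
Equations~(\ref{limit}), (\ref{Kinf}) and~(\ref{CB}) then give
\begin{equation}
P_{N,B}(m,t)=\frac{2^{3N/2}\,N}{\pi^{N/2+1}\prod_{j=1}^Nj!}\;\frac1{m^{N^2+3}}
\int_{(0,\infty)^{N-1}}\Upsilon(t)\,\Upsilon(1-t)\prod_{k=1}^{N-1}e^{-\frac{q_k^2}{2m^2}}\,\rmd q_k .
\end{equation}

\subsection{Excursions}

Let $\phi_j(n)=n^{2j-1}$ and $c_j=(-1)^{j-1}(\pi/m)^{2j-1}$. The sine series~(\ref{pE}) and~(\ref{hE}) give
\begin{equation}
K^m_{ij}=\frac{2c_ic_j}{m}\sum_{n\ge1}\phi_i(n)\phi_j(n)\,e^{-\frac{\pi^2n^2}{2m^2}},\qquad
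u^m_j(t)=-\frac{\pi c_j}{m^2}\sum_{n\ge1}(-1)^n\,n\,\phi_j(n)\,e^{-\frac{\pi^2n^2t}{2m^2}} .
\end{equation}
Again $K^m$ is the Gram matrix of linearly independent functions, so $D^E$ is invertible. We have $\det\phi_j(n_i)=\prod_in_i\,\prod_{i<j}(n_j^2-n_i^2)$. Set
\[
\Omega(t)=\sum_{n_N\ge1}(-1)^{n_N}n_N^2\,e^{-\frac{\pi^2n_N^2t}{2m^2}}\prod_{1\le i<j\le N}(n_j^2-n_i^2).
\]
The same three equations now give
\begin{equation}
P_{N,E}(m,t)=\frac{2^{N/2}\,\pi^{2N^2+N/2+2}}{(N-1)!\,\prod_{j=1}^N(2j-1)!}\;\frac1{m^{2N^2+N+3}}
\sum_{n_1,\dots,n_{N-1}\ge1}\Omega(t)\,\Omega(1-t)\prod_{k=1}^{N-1}n_k^2\,e^{-\frac{\pi^2n_k^2}{2m^2}} .
\end{equation}
The two numerical prefactors are the amplitudes $A_{N,B}$ and $A_{N,E}$ of Ref.~\cite{RS}.

\section{Star of two paths}
\label{app:two}

Take $N=2$ in Eq.~(\ref{S}), so that $Z_2=1/\sqrt\pi$. Put $s=1-t$ and $y=m-b$. The two rows of the matrix are built from
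\[
\psi(y)=g_1(m-y)-g_1(m+y)\qquad\text{and}\qquad-\partial_m\psi(y),
\]
the derivative being taken at fixed $y$. The bottom border is built from $h(y)=-g_s'(y)$. Define
\begin{equation}
J(m)=\int_{y_1>y_2>0}\big[\psi(y_1)h(y_2)-\psi(y_2)h(y_1)\big]\rmd y_1\rmd y_2
=\int_0^\infty\psi(y)\big[g_s(0)-2g_s(y)\big]\rmd y .
\end{equation}
The last integral is Gaussian:
\begin{equation}
J(m)=g_s(0)\erf\Big(\frac m{\sqrt2}\Big)-2g_{1+s}(m)\erf\Big(m\sqrt{\frac{s}{2+2s}}\Big).
\end{equation}
Expanding the bracket in Eq.~(\ref{S}) gives $P_{2,S}=2\sqrt\pi\,\big[u^m_1(t)J'(m)+u^m_2(t)J(m)\big]$. Here $u^m_1(t)=\frac mt\,g_t(m)$ and $u^m_2(t)=\frac1t\big(\frac{m^2}t-1\big)g_t(m)$. Hence
\begin{multline}
P_{2,S}(m,t)=\frac{e^{-m^2/2t}}{\sqrt\pi\,t^{3/2}}\Bigg\{
\frac1{\sqrt s}\Big(\frac{m^2}t-1\Big)\erf\Big(\frac m{\sqrt2}\Big)
+\sqrt{\frac2{\pi s}}\,\frac{t\,m}{1+s}\,e^{-m^2/2}\\
+\frac2{\sqrt{1+s}}\Big(1+\frac{m^2}{1+s}-\frac{m^2}t\Big)e^{-\frac{m^2}{2+2s}}\erf\Big(m\sqrt{\frac{s}{2+2s}}\Big)\Bigg\}.
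\end{multline}
Since $H_2(m/\sqrt{2t})=2(m^2/t-1)$, this is the formula of Ref.~\cite{RS}.

\end{document}
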